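# Nonconvex-Concave Minimax Without Weak Convexity: Exponential Lower Bounds and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a minimax problem with a smooth coupling, a concave inner problem, and a bounded dual domain, proximal gradient methods find a nearly $\epsilon$-stationary point of the primal objective in polynomially many steps if the primal regularizer is weakly convex or the inner problem is strongly concave. We prove that the two assumptions cannot be removed together. Even with a scalar dual variable, a randomized algorithm that evaluates the exact proximal map for all step sizes needs $2^{\Omega(\epsilon^{-1/4})}$ evaluations, in a dimension polynomial in $1/\epsilon$. Below this exponential level, the complexity of our normalized scalar family is $\min\{\rho,1/\sigma\}\epsilon^{-2}$ up to logarithmic factors, where $\rho\ge1$ and $\sigma\le 1$ are the moduli of weak convexity and strong concavity. We then study explicit regularizers, with stationarity defined by the limiting subdifferential and with inverse polynomial accuracy. Under a sparsity constraint, the task is NP-hard. For separable regularizers generated by a lower semicontinuous semialgebraic penalty that is bounded below, we also require an objective value at most $\epsilon$ above the initial one, and obtain a dichotomy. If the penalty has a concave corner, the task is NP-hard. Otherwise, a proximal gradient descent-ascent method solves it in polynomially many steps.

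**Keywords:** nonconvex nonsmooth minimax • weak convexity • proximal oracle • lower complexity bounds • NP-hardness • semialgebraic functions

## 1. Introduction

Minimax problems entered optimization through the theory of games of von Neumann [23], and they are now a standard way to express robustness in statistics and learning. We consider the model

$$\min_{u\in\mathbb R^n}\max_{v\in\mathbb R^m}\{K(u,v):=f(u)+c(u,v)-g(v)\},\tag{M}$$

where $c$ is smooth, $K(u,\cdot)$ is concave, and $f$ and $g$ are accessed through their proximal maps. Without convexity in $u$, the usual goal is an approximate critical point of the primal problem

$$\min_{u\in\mathbb R^n}\{\Theta(u):=f(u)+\phi(u)\},\qquad \phi(u):=\max_v\{c(u,v)-g(v)\}.\tag{P}$$

Two different assumptions are known to make this goal attainable. The first is weak convexity of $f$, together with a bounded dual domain. The Moreau envelope of $\Theta$ is then smooth, and a small gradient of the envelope certifies that an approximately stationary point is nearby (Davis and Drusvyatskiy [8]). Polynomial bounds of this kind appear in Lin et al. [13] and Thekumparampil et al. [20]. For smooth problems with convex constraints, Pan et al. [17] show that the optimal deterministic complexity is of order $\epsilon^{-3}$.

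The second assumption is strong concavity of $K(u,\cdot)$. Cohen and Teboulle [7] asked what happens when weak convexity is given up. They proved that under strong concavity, proximal gradient descent-ascent finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations for an arbitrary lower semicontinuous (lsc) function $f$. Their motivating examples were the sparsity constraint and the $l_0$ penalty.

This leaves the case in which neither assumption holds, and there are reasons to expect a positive answer. A small quadratic term makes the inner problem strongly concave while changing $\Theta$ very little. Moreover, the proximal map is a global oracle. When $\phi\equiv0$, one call with a long step returns an $\epsilon$-stationary point, however irregular $f$ may be.

We show that the answer is negative, already for the family

$$\min_{u\in\mathbb R^n}\max_{|v|\le1}\Big\{f(u)+u_nv-\frac\sigma2v^2\Big\},\tag{S}$$

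where $f$ is $1$-Lipschitz and $\Theta(0)-\inf\Theta\le1$. For $\sigma=0$, the objective is simply $f(u)+|u_n|$. Every randomized algorithm then needs $2^{\Omega(\epsilon^{-1/4})}$ exact proximal evaluations to come within unit distance of an $\epsilon$-stationary point, in dimension $O(\epsilon^{-9/4})$. The same construction determines the value of each assumption. If $f$ is $\rho$-weakly convex, with $\rho\ge 1$ and $\sigma\le 1$, the complexity of (S) is $\min\{\rho,1/\sigma\}\epsilon^{-2}$ up to logarithmic factors, until this quantity reaches the exponential level (cf. Theorem 1 and Corollary 1). The lower bounds hold for both the limiting and the Clarke subdifferentials.

The difficulty persists for explicit regularizers, where we use the limiting subdifferential and an inverse polynomial $\epsilon$. Under a sparsity constraint, finding a nearly stationary point is NP-hard, even for a bi-affine coupling and even when every critical point is a global minimizer (cf. Theorem 2).

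For $f(u)=\sum_ip(u_i)$, with $p$ lsc, semialgebraic, and bounded below, we classify the problem of finding such a point without losing more than $\epsilon$ on the initial objective value (cf. Theorem 3). It is NP-hard if $p$ has a concave corner, and it is solved in polynomially many proximal and gradient steps otherwise. In particular, the two examples of [7] fall on opposite sides. The discontinuous $l_0$ penalty is tractable, whereas its Lipschitz surrogate, the capped $l_1$ penalty, is not.

**Remark 1 (Comparison with Earlier Hardness Results).** The closest work is that of Kornowski and Shamir [11], who proved that near stationarity of Lipschitz functions requires exponentially many calls to a *local* oracle. Tian and So [21] treat Clarke regular functions. The bound of [11] holds at constant accuracy, whereas ours needs an accuracy that is inverse polylogarithmic in the number of queries. Tight bounds for local oracles are given by Carmon et al. [5] for smooth functions and by Li and Pan [12] for weakly convex ones. These results do not transfer directly to our setting, because taking any of their instances as $f$, with $\phi\equiv0$, gives a problem solved by one proximal step.

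Our construction borrows the cone with a hidden channel from [11], the maximum of shifted terms from Nemirovski and Yudin [14], and the use of random directions from Woodworth and Srebro [24] and [5]. It has two new ingredients. One is a multiscale chain whose Lipschitz constant is polylogarithmic in its length. The other is a device that conceals this chain from the proximal map.

On the computational side, Nesterov [15] and Tian and So [22] prove hardness of *testing* stationarity at a given point, and our reductions use homogeneous piecewise linear functions in the same spirit. Ahmadi and Zhang [1] and Chen et al. [6] prove hardness of finding local and global minimizers, respectively. Our results concern finding any approximate critical point. The exponential bound of Bernasconi et al. [3] concerns problems that are not concave in $v$. Finally, Shi and Luo [19] obtain polynomial bounds without weak convexity for weaker notions of Goldstein type.

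### 1.1. Notation

We follow Rockafellar and Wets [18]. The symbol $\partial$ denotes the limiting subdifferential, and

$$\operatorname{prox}_{\alpha f}(z):=\arg\min_u\{f(u)+\|u-z\|^2/(2\alpha)\}.$$

A function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex, and $\rho=\infty$ means no restriction. We write $t_+=\max\{t,0\}$ and $1/0=\infty$. The bracket $[\![A]\!]$ equals one if $A$ holds and zero otherwise.

## 2. The Nonconvex-Concave Model and the Algorithm

**Assumption 1 (Model (M)).**

i. $f:\mathbb R^n\to(-\infty,\infty]$ is proper and lsc, and its proximal maps have nonempty values.

ii. $c$ is $C^1$ and concave in $v$. Both partial gradients are $L$-Lipschitz in each argument, with $L\ge1$.

iii. $g$ is proper, lsc, and convex, and $\|v\|\le D$ on $\operatorname{dom}g$, with $D\ge1$.

iv. $g-c(u,\cdot)$ is $\sigma$-strongly convex for every $u$, where $\sigma=0$ is allowed.

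v. A point $u^0$ with $\Theta(u^0)-\inf\Theta\le\Delta<\infty$ is given.

**Definition 1 (Approximate Solutions).** Let $0<\epsilon\le1$. A point $\bar u$ is *$\epsilon$-stationary* if $\operatorname{dist}(0,\partial\Theta(\bar u))\le\epsilon$. A point $\hat u$ is *nearly $\epsilon$-stationary* if it lies within distance $\epsilon$ of such a $\bar u$. It is an *$\epsilon$-solution* if, in addition, $\bar u$ can be chosen with $\Theta(\bar u)\le\Theta(u^0)+\epsilon$.

The last requirement excludes answers that ignore the data. For example, the origin is always critical under an $l_0$ penalty.

We rule out stationarity by the following observation.

**Remark 2 (Descent Directions and Subgradients).** Let $O$ be open. Suppose that each $u\in O\cap\operatorname{dom}\Theta$ admits a unit vector $d$ with directional derivative $\Theta'(u;d)\le-a$. Then $\operatorname{dist}(0,\partial\Theta)\ge a$ on $O$. Indeed, regular subgradients satisfy $\langle\xi,d\rangle\le\Theta'(u;d)$, and limiting subgradients are limits of regular ones.

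Let $\tau\ge0$ satisfy $\bar\sigma:=\sigma+\tau>0$. Replace $g$ by $g_\tau:=g+\frac\tau2\|\cdot\|^2$, and denote the resulting functions by $\phi_\tau$ and $\Theta_\tau$ and the inner maximizer by $v_\tau(u)$. Then

$$\Theta-\tau D^2/2\le\Theta_\tau\le\Theta.\tag{2.1}$$

We use three facts from [7, Proposition 1, Lemma 2, and (4.6)]:

- $\nabla\phi_\tau(u)=\nabla_uc(u,v_\tau(u))$.
- This gradient is Lipschitz with constant $\bar L:=L+L^2/\bar\sigma$.
- The ascent step $v\mapsto\operatorname{prox}_{g_\tau/L}(v+\nabla_vc(u,v)/L)$ multiplies the distance to $v_\tau(u)$ by at most $(1+\bar\sigma/L)^{-1/2}$.

Our upper bounds use a regularized multistep scheme of the type studied by Nouiehed et al. [16]. Unlike the methods of [7], it has an inner loop, and its parameters depend on $\epsilon$.

**Algorithm 1 (Regularized Multistep Proximal Gradient Descent-Ascent)**

Input: $u^0$, $v^{-1}\in\operatorname{dom}g$, $\epsilon$, $\tau$, and $\alpha=1/(2\bar L)$. For $k=0,1,\dots$:

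1. Obtain $v^k$ from $v^{k-1}$ by $\lceil2(1+L/\bar\sigma)\log(128LD/\epsilon)\rceil$ ascent steps at $u=u^k$.
2. Choose $u^{k+1}\in\operatorname{prox}_{\alpha f}(u^k-\alpha\nabla_uc(u^k,v^k))$.
3. If $\|u^{k+1}-u^k\|\le\alpha\epsilon/8$, return $\hat u=u^{k+1}$.

### 2.1. Two Estimates for Algorithm 1

**Lemma 1 (Termination).** *Let $\tau D^2\le\epsilon$. Algorithm 1 stops within $1+512(\Delta+1)/(\alpha\epsilon^2)$ iterations. Its output satisfies $\Theta(\hat u)\le\Theta(u^0)+\epsilon$ and $\|\hat u-u^0\|\le1+64(\Delta+1)/\epsilon$, and there is $\xi$ with*

$$\hat u\in\operatorname{prox}_{\alpha f}(\hat u+\alpha\xi),\qquad\|\xi+\nabla\phi_\tau(\hat u)\|\le\epsilon/4.\tag{2.2}$$

**Proof.** Step 1 ensures that $\|\nabla_uc(u^k,v^k)-\nabla\phi_\tau(u^k)\|\le\epsilon/64$. Put $d_k=\|u^{k+1}-u^k\|$. The definition of the proximal step and the descent lemma give

$$\Theta_\tau(u^{k+1})\le\Theta_\tau(u^k)-d_k^2/(4\alpha)+\epsilon d_k/64.$$

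Every iteration except the last therefore decreases $\Theta_\tau$ by at least $\epsilon d_k/64\ge\alpha\epsilon^2/512$. The last one increases it by at most $\epsilon/2$. Together with (2.1), this proves the three bounds.

At the last iteration, set $\xi=(u^k-\hat u)/\alpha-\nabla_uc(u^k,v^k)$. The inclusion in (2.2) is Step 2, and the norm in (2.2) is at most $d_k/\alpha+\bar Ld_k+\epsilon/64\le\epsilon/4$. □

The inclusion implies $\xi\in\partial f(\hat u)$. Thus, for every $f$, the two players' separate optimality conditions can be met approximately in polynomially many steps. If $\sigma>0$ and $\tau=0$, then $\hat u$ is also $\epsilon$-stationary for $\Theta$. For $\sigma=0$, we need more information about $f$.

**Lemma 2 (A Certificate of Near Stationarity).** *Let $0<r\le\epsilon/(8L)$ and $\tau D^2\le\epsilon r/8$, and let $\hat u$ and $\xi$ be as in Lemma 1. If*

$$f(u)\ge f(\hat u)+\langle\xi,u-\hat u\rangle-\epsilon r/8\quad\text{whenever }\|u-\hat u\|\le r,\tag{2.3}$$

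*then $\hat u$ is an $\epsilon$-solution.*

**Proof.** Let $\hat v=v_\tau(\hat u)$. For $\|u-\hat u\|\le r$, smoothness of $c$ and (2.1) give

$$\phi(u)\ge c(u,\hat v)-g(\hat v)\ge\phi(\hat u)-\tau D^2/2+\langle\nabla\phi_\tau(\hat u),u-\hat u\rangle-Lr^2/2.$$

Adding (2.3) and using (2.2), we obtain $\Theta\ge\Theta(\hat u)-\epsilon r/2$ on this ball. Hence a minimizer $\bar u$ of $\Theta+\epsilon\|\cdot-\hat u\|$ over the ball is an interior point, and $\Theta(\bar u)\le\Theta(\hat u)$. By the sum rule [18, Exercise 10.10], $\bar u$ is $\epsilon$-stationary. □

## 3. A Multiscale Chain with Bounded Slopes

This section constructs a function whose only critical point lies at the end of a long polygonal path. The ratio between its largest and smallest slopes must be very small compared with the number of segments. We achieve this by giving the segments the lengths of the marks on a binary ruler.

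Fix an integer $J\ge1$, and set

$$T=2^J-1,\quad Q=2^{J-1},\quad\Lambda=12J,\quad M=16J^2,\quad\eta=10^{-3}J^{-4},\quad\mu=\eta^2/12.$$

For $1\le k\le T$, let $\ell_k$ be the largest power of two dividing $k$. For $0\le j\le T$, let $s_j=\sum_{k\le j}\ell_k$, so that $s_T=JQ$. Define the future and past records

$$F_j=\{k\in(j,T]:\ell_k>\ell_m\text{ for all }j<m<k\},$$

$$P_j=\{k\in[1,j]:\ell_k>\ell_m\text{ for all }k<m\le j\}.$$

Each set contains at most one index of each length, and hence has at most $J$ elements. Note that $F_T=\emptyset$ and that $j+1\in F_j$ for $j<T$.

**Lemma 3 (The Longest Segment).** *For $j<i$, the interval $(j,i]$ contains a unique index $k$ of largest length. It satisfies*

$$s_i-s_j\le J\ell_k,\qquad k\in P_i,\qquad F_{k-1}\subseteq F_j,\qquad F_{k-1}\setminus\{k\}\subseteq F_i.$$

**Proof.** Between two indices of equal length lies a longer one, which gives uniqueness. The interval is contained in $(k-\ell_k,k+\ell_k)$, where the lengths sum to $(1+\log_2\ell_k)\ell_k\le J\ell_k$. Maximality gives $k\in P_i\cap F_j$. Any other $m\in F_{k-1}$ is longer than all indices in $[k,m)$. It therefore exceeds $i$ and is longer than all indices in $(j,m)$. □

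For $a\ge0$, consider the Huber function $H_a(y):=\max_{|v|\le1}\{vy-av^2/2\}$. It satisfies $|y|-a/2\le H_a(y)\le|y|$. Put $\psi(b):=H_\mu(b_+)$, so that $\psi'(b)=\min\{1,b_+/\mu\}$.

Given unit vectors $w_1,\dots,w_T\in\mathbb R^{n-1}$, let $z_j=\sum_{k\le j}\ell_kw_k$. For $x\in\mathbb R^{n-1}$ and $t\ge0$, define

$$\begin{aligned}
V_j(x)&=\|x-z_j\|-2s_j,\\
b_{jk}(x)&=\langle w_k,x-z_j\rangle-2\eta\|x-z_j\|+\tfrac\eta2[\![k=j+1]\!]\qquad(j<k),\\
G_j(x,t)&=V_j(x)-\Lambda\sum_{k\in F_j}\psi(b_{jk}(x)-t),\\
h(x,t)&=\max_{0\le j\le T}G_j(x,t).
\end{aligned}\tag{3.1}$$

Thus, $G_j$ is a cone with apex $z_j$ and one channel for each future record. Increasing $t$ closes the channels. The function $h$ is $M$-Lipschitz in each argument and nondecreasing in $t$. By the triangle inequality,

$$s_i-s_j\le V_j(x)-V_i(x)\le3(s_i-s_j)\qquad(j<i).\tag{3.2}$$

**Lemma 4 (Uniform Descent).** *Suppose that $|\langle w_k,w_m\rangle|\le\eta$ for all $k\ne m$. If $0\le t\le2\mu$ and $x\ne z_T$, then $h(\cdot,t)$ has directional derivative at most $-1/M$ at $x$ in some unit direction.*

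**Proof.** Call $j$ *active* if $G_j(x,t)=h(x,t)$, and let $i$ be the largest active index. Call a pair $(j,m)$ with $m\in F_j$ *open* if $b_{jm}(x)\ge3\mu$. For an open pair, $\psi'(b_{jm}(x)-t)=1$. We suppress the arguments $x$ and $t$.

It suffices to find $d$ with $\|d\|\le2J$ such that the directional derivatives satisfy $G_j'(d)\le-1/(8J)$ for all active $j$.

*Step 1: Every earlier active index has an open pair.* Let $j<i$ be active, and let $k=k(j)$ be the longest index in $(j,i]$. By (3.2),

$$G_{k-1}\le G_i\le V_i\le V_{k-1}-\ell_k.$$

Hence some $m\in F_{k-1}$ satisfies $b_{k-1,m}\ge\ell_k/(\Lambda J)$.

Let $j'\in\{j,i\}$ with $j'<m$. Up to sign, $z_{j'}-z_{k-1}$ is a sum of segments other than the $m$th, of total length at most $J\ell_k$. Therefore,

$$b_{j'm}\ge\frac{\ell_k}{12J^2}-3\eta J\ell_k-\frac\eta2\ge3\mu.$$

By Lemma 3, the pair $(j,m)$ is open and $m\in P_i\cup F_i$. Moreover, either $m=k(j)$, or $(i,m)$ is open as well.

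*Step 2: An open pair yields descent.* Consider $d=\sum_{m\in U}w_m-\beta e$, where $U\subseteq P_i\cup F_i$, $\|e\|=1$, $0\le\beta\le1/(4J)$, and $\|d\|\le2J$. For all $j<k$,

$$b_{jk}'(d)\ge\langle w_k,d\rangle-2\eta\|d\|\ge[\![k\in U]\!]-6J\eta-\beta\langle w_k,e\rangle.\tag{3.3}$$

Recall that $0\le\psi'\le1$. If $(j,m)$ is open for some $m\in U$, it follows that

$$G_j'(d)\le2J-\Lambda\big(1-J(6J\eta+\beta)\big)\le-4J.\tag{3.4}$$

If some pair $(i,m)$ is open, take $U=P_i\cup F_i$ and $\beta=0$. Then (3.4) applies to every active index, and we are done.

*Step 3: No pair $(i,m)$ is open.* Let $R=\|x-z_i\|$. If $i=T$, then $R>0$ by hypothesis and $F_i$ is empty. If $i<T$, then

$$\eta/2-(1+2\eta)R\le b_{i,i+1}<3\mu=\eta^2/4,$$

so $R\ge\eta/4$ and $3\mu\le\eta R$. In both cases, $e=(x-z_i)/R$ is well defined. The inequalities $b_{im}<3\mu$ give

$$\langle w_m,e\rangle\le3\eta\qquad(m\in F_i).\tag{3.5}$$

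Let $j<i$ be active and $k=k(j)$. By Step 1, $(j,k)$ is open. From $G_j=G_i\ge V_i-3\Lambda J\mu$ and (3.2), we get

$$\Lambda\psi(b_{jk}-t)\le3J\ell_k+3\Lambda J\mu.$$

Thus, $b_{jk}\le\ell_k/4+3J\mu+5\mu/2\le\ell_k/2$. We also have $\|x-z_j\|\le R+J\ell_k$ and $\langle w_k,z_i-z_j\rangle\ge\ell_k-\eta J\ell_k$. Combining these bounds,

$$\langle w_k,x-z_i\rangle\le\frac{\ell_k}2+2\eta(R+J\ell_k)-\ell_k+\eta J\ell_k\le2\eta R.\tag{3.6}$$

Now take $U=\{k(j):j<i\text{ active}\}\subseteq P_i$ and $\beta=1/(4J)$. Inequality (3.4) covers the active indices below $i$. For $i$ itself, we have $V_i'(d)=\langle e,d\rangle$. Hence (3.3), (3.5), and (3.6) give

$$G_i'(d)\le2J\eta-\beta+\Lambda J(6J\eta+3\eta\beta)\le-\frac1{4J}+86J^3\eta\le-\frac1{8J}.\qquad\square$$

## 4. Oracle Complexity of the Minimax Model

We consider Model (S), for which $\Theta(u)=f(u)+H_\sigma(u_n)$. The algorithm knows everything except $f$. A *query* at $u$ returns $f(u)$, the set $\partial f(u)$, and the sets $\operatorname{prox}_{\alpha f}(u)$ for all $\alpha>0$. The queries and the output may be arbitrary measurable functions of the previous answers and of a random seed.

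### 4.1. The Hard Instance

Assume that $\theta:=32M^2\epsilon\le1$. Set $Y=\mu/\theta$ and $\lambda=1/(4MJQ\epsilon)$. For $(x,y)\in\mathbb R^{n-1}\times\mathbb R$, define

$$f_0(x,y)=2M\epsilon\,h(x,\mu+\theta|y|)-\tfrac12H_Y(y),\qquad f(u)=\lambda f_0(u/\lambda).\tag{4.1}$$

The concave term drives proximal points away from $y=0$, into a region where the undiscovered channels are closed. The maximizing player outweighs this term, so the stationary points of $\Theta$ stay near $y=0$.

**Lemma 5 (Properties of the Instance).** *Let $0\le\sigma\le\lambda Y$. For any unit vectors $w_k$, the function $f$ is semialgebraic, $1$-Lipschitz, and $1/(\lambda Y)$-weakly convex, and $\Theta(0)-\inf\Theta\le1$. If also $|\langle w_k,w_m\rangle|\le\eta$ for all $k\ne m$, then every $\epsilon$-stationary point lies in $\{\lambda z_T\}\times\mathbb R$.*

**Proof.** Semialgebraicity is clear. The first term of $f_0$ is $\theta/16$-Lipschitz in each of $x$ and $y$, so $f$ is $1$-Lipschitz.

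Each function $B(x,y)=b_{jk}(x)-\mu-\theta|y|$ is concave and $\sqrt3$-Lipschitz. Since $\psi'$ is $1/\mu$-Lipschitz,

$$-\psi(B(u'))\ge-\psi(B(u))-\psi'(B(u))\big(B(u')-B(u)\big)-\frac3{2\mu}\|u'-u\|^2.$$

As $\psi'\ge0$ and $-B$ is convex, $-\psi\circ B$ is $3/\mu$-weakly convex. Taking maxima preserves a common modulus. Thus, $f_0$ has modulus at most $3\theta/(16\mu)+1/(2Y)\le1/Y$, and $f$ has modulus at most $1/(\lambda Y)$.

Next, $\Theta(u)=\lambda\Theta_0(u/\lambda)$, where $\Theta_0(x,y)=f_0(x,y)+H_{\sigma/\lambda}(y)$. We have $H_{\sigma/\lambda}\ge H_Y\ge0$, $h\ge V_T\ge-2JQ$, and $h(0,\mu)\le0$. Therefore, $\Theta(0)-\inf\Theta\le4\lambda M\epsilon JQ=1$.

Finally, let $x\ne z_T$. If $|y|>Y$, decreasing $|y|$ decreases $\Theta_0$ at a rate of at least $1/2\ge2\epsilon$. If $|y|\le Y$, then $\mu+\theta|y|\le2\mu$, and Lemma 4 gives a direction of decrease at a rate of at least $2\epsilon$. Remark 2 completes the proof. □

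### 4.2. The Information Carried by a Proximal Step

For $1\le q\le T$, let $f_0^q$ be obtained from $f_0$ by keeping only the indices $j\le q$ and $k\le q$ in (3.1). This function depends only on $w_1,\dots,w_q$. We say that $x$ is *$q$-uninformed* if

$$\langle w_k,x-z_j\rangle\le\eta\|x-z_j\|\quad\text{whenever }k\ge q\text{ and }j<k.\tag{4.2}$$

**Lemma 6 (One Direction per Query).** *If $x$ is $q$-uninformed, then for every $y$, the query $(x,y)$ has the same answer for $f_0$ and for $f_0^q$.*

**Proof.** Consider the following neighborhood of $(x,y)$:

$$W=\{(x',y'):\|x'-x\|\le(\mu+\theta|y'|)/3\}.$$

We show that the two functions coincide on $W$, and that $W$ contains all their proximal points at $(x,y)$. This proves the lemma.

With $a=x-z_{q-1}$, condition (4.2) gives

$$\|x-z_q\|^2\ge\|a\|^2-2\eta\ell_q\|a\|+\ell_q^2\ge(1-\eta^2)\ell_q^2\ge1/4.$$

It follows that $b_{jk}(x)\le0$ for all $j\le q<k$, because among these pairs the offset $\eta/2$ occurs only for $(q,q+1)$. Since $b_{jk}$ is $2$-Lipschitz, the corresponding terms $\psi(b_{jk}(x')-\mu-\theta|y'|)$ vanish on $W$. In particular, $G_q=V_q$ on $W$, and by (3.2), $V_q\ge V_j\ge G_j$ for $j>q$. Thus, $f_0=f_0^q$ on $W$.

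Now let $\tilde f$ be either function, and let $(x^+,y^+)\in\operatorname{prox}_{\alpha\tilde f}(x,y)$. As $\tilde f$ is $\theta/16$-Lipschitz in $x$, we have $\|x^+-x\|\le\alpha\theta/16$.

The function $\tilde f(x^+,\cdot)$ is even, so $|y^+|$ minimizes $\tilde f(x^+,\cdot)+(\cdot-|y|)^2/(2\alpha)$. We compare it with $|y^+|+\alpha/2$. Bounding the changes in the two terms of $\tilde f$ and in the quadratic term gives

$$0\le\frac\alpha{32}-\frac12\Big(\frac\alpha2-\frac Y2\Big)+\Big(\frac{|y^+|}2+\frac\alpha8\Big).$$

Hence $\alpha\le\frac{16}3(Y+|y^+|)$. Consequently, $\|x^+-x\|\le(\mu+\theta|y^+|)/3$, as required. □

### 4.3. Lower and Upper Complexity Bounds

**Theorem 1 (Lower Bound with Exact Proximal Oracles).** *There is an absolute constant $C$ with the following property. Let the integers $J,n\ge1$ and the parameters $\epsilon>0$, $\rho\in(0,\infty]$, and $\sigma\ge0$ satisfy*

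$$\epsilon\le\frac1{CJ^4},\qquad n\ge CJ^9,\qquad CJ^{15}2^J\le\frac{\min\{\rho,1/\sigma\}}{\epsilon^2}.\tag{4.3}$$

*Consider any randomized algorithm that makes fewer than $2^{J-1}$ queries. Then there is an instance of (S), with $f$ semialgebraic, $1$-Lipschitz, and $\rho$-weakly convex, and with $\Theta(0)-\inf\Theta\le1$, on which the following holds with probability at least $9/10$: the output is at distance greater than one from every $\epsilon$-stationary point. The same is true if stationarity is defined by the Clarke subdifferential.*

**Proof.** Take $C=10^{13}$. Then (4.3) gives $\theta\le1$, $n-1\ge12J/\eta^2$, and

$$\lambda Y=\frac\mu{128M^3JQ\epsilon^2}\ge\max\{1/\rho,\sigma\}.$$

By Lemma 5, every choice of unit vectors in (4.1) gives an admissible instance. Its objective is weakly convex with a finite modulus, so its limiting and Clarke subdifferentials agree. Queries to $f$ and to $f_0$ are equivalent by scaling, and we work with $f_0$.

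Fix the seed. We may assume that there are exactly $Q-1$ queries, and we regard the output as point number $Q$. Draw $w_1,\dots,w_T$ independently and uniformly from the unit sphere. Consider the auxiliary run in which query $q$ is answered using $f_0^q$. Its $q$th point $(x^q,y^q)$ depends only on $w_1,\dots,w_{q-1}$. Hence $x^q-z_j$ is independent of $w_k$ whenever $k\ge q$ and $j<k$.

For a fixed unit vector $e$, the probability that $\langle w_k,e\rangle>\eta$ is at most $\exp(-(n-1)\eta^2/2)$ (Ball [2, Lemma 2.2]). By a union bound, outside an event of probability at most $2T^3\exp(-6J)<1/10$, both of the following hold:

- $|\langle w_k,w_m\rangle|\le\eta$ for all $k\ne m$.
- $x^q$ is $q$-uninformed for every $q\le Q$.

In this case, Lemma 6 and induction on $q$ show that the auxiliary run is the actual run.

Put $R=\|x^Q-z_T\|$, and recall that $\ell_Q=Q$. By (4.2) with $j=0$,

$$R\ge\langle w_Q,z_T\rangle-\langle w_Q,x^Q\rangle\ge(Q-\eta JQ)-\eta(R+JQ).$$

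Thus, $R\ge Q/2$. By Lemma 5, the rescaled output is at distance at least $\lambda Q/2=1/(8MJ\epsilon)>1$ from every $\epsilon$-stationary point. Averaging over the seed yields a fixed choice of $w_1,\dots,w_T$ with the asserted property. □

**Corollary 1 (Complexity of Model (S)).** *Let $\epsilon\le1/C$. Consider the worst-case number of queries needed to find a nearly $\epsilon$-stationary point of (S) with probability at least $1/2$.*

i. *If $\sigma=0$ and $\rho=\infty$, this number is $2^{\Omega(\epsilon^{-1/4})}$, already in dimension $O(\epsilon^{-9/4})$.*

ii. *Let $\rho\ge1$, $\sigma\le1$, and $N:=\min\{\rho,1/\sigma\}/\epsilon^2$, and suppose that $2C\le N\le2^{(C\epsilon)^{-1/4}}$. Then this number is $\Omega(N/\log^{15}N)$, already in dimension $O(\log^9N)$, and it is $O(N\log(1/\epsilon))$ in every dimension.*

**Proof.** For (i), take $J=\lfloor(C\epsilon)^{-1/4}\rfloor$. For the lower bound in (ii), take the largest $J$ with $CJ^{15}2^J\le N$.

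If $1/\sigma\le\rho$, the upper bound follows from Lemma 1 with $\tau=0$ and $L=D=\Delta=1$.

Otherwise, consider the envelope $E(z)=\min_u\{\Theta(u)+\rho\|u-z\|^2\}$. The map

$$u(v)=\operatorname{prox}_{f/(2\rho)}(z-ve_n/(2\rho)),$$

where $e_n$ is the last coordinate vector, is $1/\rho$-Lipschitz. The dual of the problem defining $E(z)$ is a concave problem on $[-1,1]$ with derivative $u_n(v)-\sigma v$. Any dual solution $v^*$ gives $\nabla E(z)=2\rho(z-u(v^*))\in\partial\Theta(u(v^*))$. Bisection therefore computes $\zeta$ with $\|\zeta-\nabla E(z)\|\le\epsilon/4$ in $O(\log(1/\epsilon))$ queries.

If $\|\zeta\|\le3\epsilon/4$, then $z$ is nearly $\epsilon$-stationary. If not, concavity of $E-\rho\|\cdot\|^2$ shows that the step to $z-\zeta/(2\rho)$ decreases $E$ by at least

$$\frac{\|\nabla E(z)\|^2-\|\zeta-\nabla E(z)\|^2}{4\rho}\ge\frac{3\epsilon^2}{64\rho}.$$

Starting from $z=0$, this happens $O(\rho/\epsilon^2)$ times. □

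## 5. Sparse and Separable Regularizers

We now take $\sigma=0$ and fix an explicit regularizer. A search problem is called NP-hard if a solver for it decides an NP-complete problem with polynomial overhead. In our reductions, the magnitudes of the data and $1/\epsilon$ are polynomially bounded. The hardness results of this section concern the limiting subdifferential only.

### 5.1. The Sparsity Constraint

**Theorem 2 (Hardness Under a Sparsity Constraint).** *Finding a nearly $1/(7s)$-stationary point of*

$$\min_{\|u\|_0\le s}\ \max_{v\ge0,\ \sum_iv_i=1}\langle v,Au+b\rangle$$

*is NP-hard. This holds even if $A$ and $b$ have integer entries in $[-3,3]$ and every $1/(7s)$-stationary point is a global minimizer.*

**Proof.** Let $\mathcal E\ne\emptyset$ be the edge set of a graph on $\{1,\dots,n\}$. Deciding whether it has a vertex cover of size at most $s$ is NP-complete (Garey and Johnson [10]). Define

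$$\Gamma(u)=\|u\|_\infty-2\min_{ij\in\mathcal E}(u_i+u_j),\qquad\phi=\max\{-1,\Gamma\}.$$

The function $\Gamma$ is sublinear, and $\phi$ is a maximum of $2n|\mathcal E|+1$ affine functions with the stated coefficients. Let $u$ be feasible with $\Gamma(u)>-1$. There are two ways to descend.

- Suppose that $u\ne0$ and its support is not a cover. Then $\Gamma(u)\ge\|u\|_\infty\ge\|u\|/\sqrt s$, and we move along $-u$.
- Suppose that the support of $u$ lies in a cover $S$ with $|S|\le s$. Then $\Gamma(u+t\mathbf 1_S)\le\Gamma(u)-t$ for $t>0$, and we move along the indicator vector $\mathbf 1_S$.

Both moves preserve feasibility and decrease $\Theta$ at a rate of at least $1/\sqrt s$ per unit length.

If no cover of size at most $s$ exists, Remark 2 shows that the only $1/(7s)$-stationary point is the global minimizer $0$. If such a cover exists, every $1/(7s)$-stationary point has $\Gamma(u)\le-1$. It is then a global minimizer, and $\|u\|_\infty\ge1/3$. Testing whether the output satisfies $\|\hat u\|_\infty>1/6$ distinguishes the two cases. □

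### 5.2. A Dichotomy for Separable Penalties

Fix a proper, lsc, semialgebraic function $p:\mathbb R\to(-\infty,\infty]$ that is bounded below, and let $f(u)=\sum_{i=1}^np(u_i)$.

**Definition 2 (Concave Corner).** A point $\bar t\in\operatorname{dom}p$ is a *concave corner* of $p$ if both one-sided derivatives are finite and $p_-'(\bar t)>p_+'(\bar t)$.

We use standard facts about semialgebraic functions of one variable (Bochnak et al. [4], van den Dries [9]). On a small one-sided neighborhood of any point, such a function is either identically $+\infty$, or $C^1$ and monotone. It grows at most polynomially at infinity. If it tends to zero as $t\to0$, then it is $O(|t|^\nu)$ for some $\nu>0$.

The next lemma says that, in the absence of corners, a proximal subgradient remains accurate over distances much larger than the step size.

**Lemma 7 (Flatness Beyond the Step Size).** *Suppose that $p$ has no concave corner. There is $q_0$ such that for all $R\ge2$ and $0<\alpha\le R^{-q_0}$, the following holds. If $|t|,|\xi|\le R$ and $t\in\operatorname{prox}_{\alpha p}(t+\alpha\xi)$, then*

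$$p(s)\ge p(t)+\xi(s-t)-\alpha\quad\text{whenever }|s-t|\le R\alpha.\tag{5.1}$$

**Proof.** We first fix $R$ and prove the assertion for all sufficiently small $\alpha$. If it fails, there are $\alpha_k\to0$, $t_k\to\bar t$, $\xi_k\to\bar\xi$, and $s_k$ with $|s_k-t_k|\le R\alpha_k$, such that

$$p(s_k)<p(t_k)+\xi_k(s_k-t_k)-\alpha_k,\tag{5.2}$$

$$p(s)\ge p(t_k)+\xi_k(s-t_k)-\frac{(s-t_k)^2}{2\alpha_k}\quad\text{for all }s.\tag{5.3}$$

Here, (5.3) restates the proximal inclusion. After passing to a subsequence and possibly reflecting the line, there are two cases.

*Case 1: $t_k=\bar t<s_k$.* Inequality (5.3) gives $p_+'(\bar t)\ge\bar\xi$, whereas (5.2) gives $p_+'(\bar t)\le\bar\xi-1/R$. This is a contradiction.

*Case 2: $t_k>\bar t$.* Then $p$ is finite and $C^1$ immediately to the right of $\bar t$, and (5.3) gives $p'(t_k)=\xi_k$. Hence $p'(t)\to\bar\xi$ as $t\downarrow\bar t$, and the limit $p(\bar t+)$ is finite.

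If $s_k>\bar t$, the mean value theorem gives $p(s_k)-p(t_k)-\xi_k(s_k-t_k)=o(\alpha_k)$, contrary to (5.2). So, for large $k$, we have $s_k\le\bar t$ and $t_k-\bar t\le R\alpha_k$.

Taking $s=\bar t$ in (5.3) now gives $p(\bar t)\ge p(\bar t+)$, and lower semicontinuity gives equality. Thus, $p_+'(\bar t)=\bar\xi$, and (5.2) becomes

$$p(s_k)<p(\bar t)+\bar\xi(s_k-\bar t)-\alpha_k+o(\alpha_k).$$

This forces $s_k<\bar t$ and $p_-'(\bar t)\ge\bar\xi+1/R$. Finally, (5.3) gives $p(\bar t-\alpha_k)\ge p(\bar t)-O(\alpha_k)$, so $p_-'(\bar t)<\infty$. Hence $\bar t$ is a concave corner, a contradiction.

Let $a(R)$ be the supremum of those $a\in(0,1]$ for which the assertion holds for all $\alpha<a$. This function is positive and nonincreasing, and it is semialgebraic by the Tarski–Seidenberg theorem. Polynomial growth of $1/a$ gives $a(R)>R^{-q_0}$ for some $q_0$ and all $R\ge2$. □

**Lemma 8 (A Corner Encodes Maximum Cut).** *If $p$ has a concave corner, then finding an $\epsilon$-solution is NP-hard. The instances have a bi-affine coupling and a polyhedral $g$. Their coefficients are rational apart from three fixed constants determined by the corner.*

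**Proof.** At the corner $\bar t$, define $\omega$ by

$$p(\bar t+t)=p(\bar t)+\beta t-\gamma|t|+\omega(t),$$

where $\beta=(p_-'(\bar t)+p_+'(\bar t))/2$ and $\gamma=(p_-'(\bar t)-p_+'(\bar t))/2>0$. The three constants are $\bar t$, $\beta$, and $\gamma$.

The function $\omega$ is semialgebraic and $C^1$ near zero, with $\omega(0)=\omega'(0)=0$. Hence there is an integer $a\ge1$ such that, for all $n\ge2$ and with $R=n^{-a}$,

$$|\omega'(t)|\le\gamma/(4n^3)\qquad(|t|\le2R).\tag{5.4}$$

Take a simple graph on $n$ vertices with edge set $\mathcal E$, and an integer $0\le k\le|\mathcal E|$. It is NP-complete to decide whether some cut leaves at most $k$ edges uncut [10]. Define

$$\chi(x)=\sum_{ij\in\mathcal E}|x_i+x_j|-(2k+1)\|x\|_\infty,\qquad\Gamma(x)=\sum_{i=1}^n(\|x\|_\infty-|x_i|)+\frac{\chi(x)}{2n}.$$

For a sign vector $s\in\{\pm1\}^n$, the number $\chi(s)$ is an odd integer. It is negative exactly when $s$ is a cut of the required kind. Furthermore, if $|x_i|<\|x\|_\infty$, increasing $|x_i|$ decreases $\Gamma$ at a rate of at least $1/2$.

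Let $u^0=(\bar t,\dots,\bar t)$ and $x=u-u^0$, and set

$$\phi(u)=\gamma\big(\Gamma(x)+\|x\|_1\big)-\beta\sum_ix_i+P(\|x\|_\infty-R)_+.$$

Apart from the linear term, this is a nonnegative combination of $\|x\|_\infty$, the terms $|x_i+x_j|$, and the penalty. It arises from Model (M) with a bi-affine $c$ and with $v$ in the product of a cube and two $l_1$ balls, because

$$(\|x\|_\infty-R)_+=\max_{\|v\|_1\le1}\{\langle v,x\rangle-R\|v\|_1\}.$$

The primal objective satisfies

$$\Theta(u)-\Theta(u^0)=\gamma\Gamma(x)+\sum_i\omega(x_i)+P(\|x\|_\infty-R)_+.\tag{5.5}$$

We have $\Gamma(x)\ge-n\|x\|_\infty$ and $\omega(t)\ge\inf p-p(\bar t)-|\beta||t|$. We can therefore choose an integer $P=O(n/R)$ for which (5.5) is at least $\gamma\|x\|_\infty$ whenever $\|x\|_\infty\ge2R$. All parameters, including $\Delta$, are then polynomial in $n$.

Choose a rational, inverse polynomial $\epsilon\le\min\{R/4,\gamma R/(16n^2)\}$, and let $\hat u$ be an $\epsilon$-solution.

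*Suppose that a required cut $s^*$ exists.* At every $x$, the function $\Gamma$ decreases at a rate of at least $1/(2n^2)$ in some unit direction:

- If the magnitudes $|x_i|$ are not all equal, use a coordinate direction.
- If $x=ts$ with $t>0$ and $s$ a sign vector, use one of $\pm s/\sqrt n$.
- If $x=0$, use $s^*/\sqrt n$.

By (5.4) and Remark 2, $\operatorname{dist}(0,\partial\Theta(u))\ge\gamma/(4n^2)>\epsilon$ whenever $\|x\|_\infty<R$. Hence $\|\hat u-u^0\|_\infty\ge3R/4$.

*Suppose that no such cut exists.* Raising all the magnitudes $|x_i|$ to $\|x\|_\infty$ shows that $\Gamma(x)\ge\|x\|_\infty/(2n)$. Thus, (5.5) is at least $\gamma\|x\|_\infty/(4n)$ everywhere. The condition $\Theta(\bar u)\le\Theta(u^0)+\epsilon$ gives $\|\bar u-u^0\|_\infty\le R/4$, and so $\|\hat u-u^0\|_\infty\le R/2$.

The output therefore decides the cut problem. □

**Theorem 3 (Dichotomy).** *Let $p$ be proper, lsc, semialgebraic, and bounded below, and let $f(u)=\sum_ip(u_i)$. Under Assumption 1 with $\sigma=0$, let $B\ge2$ be a given upper bound on*

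$$n,\quad L,\quad D,\quad\Delta,\quad\|u^0\|,\quad\|\nabla_uc(0,0)\|,\quad1/\epsilon.$$

i. *If $p$ has no concave corner, there is $q$, depending only on $p$, such that Algorithm 1 with $\tau=B^{-q}$ returns an $\epsilon$-solution after $B^{O(q)}$ proximal and gradient evaluations.*

ii. *If $p$ has a concave corner, finding an $\epsilon$-solution is NP-hard, even for bi-affine couplings and with $B$ polynomial in $n$.*

**Proof.** Part (ii) is Lemma 8. For (i), let $R=B^{12}$ and $q=\max\{17,12q_0\}$. The step size is $\alpha=\tau/(2L(\tau+L))$, so

$$\tau/(4L^2)\le\alpha\le\tau\le R^{-q_0}.$$

Lemma 1 gives the operation count and the bound $\|\hat u\|\le B^{10}$. By (2.2),

$$\|\xi\|\le1+\|\nabla_uc(0,0)\|+L\|\hat u\|+LD\le R.$$

The inclusion in (2.2) separates by coordinates. Set $r=R\alpha$. Summing (5.1) over the coordinates gives

$$f(u)\ge f(\hat u)+\langle\xi,u-\hat u\rangle-n\alpha\qquad(\|u-\hat u\|\le r).$$

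Since $R\ge\max\{8n,32L^2D^2\}/\epsilon$, we have $n\alpha\le\epsilon r/8$ and $\tau D^2\le\epsilon r/8$. Also, $r\le B^{-5}\le\epsilon/(8L)$. Lemma 2 now shows that $\hat u$ is an $\epsilon$-solution. □

**Remark 3 (Examples).** Part (i) covers the $l_0$ penalty, the powers $|t|^a$ with rational $a\in(0,1)$, the lsc zero-one loss, and indicators of finite unions of closed intervals. Part (ii) covers the capped $l_1$ penalty $\min\{|t|,1\}$, the truncated quadratic $\min\{t^2,1\}$, and the distance to $\{-1,1\}$.
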